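\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\T}{^{\intercal}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\avv}[1]{\langle\!\langle #1\rangle\!\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{THE VOLUME OF BATCHING CONFIDENCE REGIONS:\\ DEGREES OF FREEDOM, OVERLAP, AND CENTERING}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variance estimators for simulation output are customarily ranked by their effective degrees of freedom, in the expectation that more degrees of freedom give smaller confidence regions. We prove a sharp inequality supporting this practice. Suppose a Gaussian vector is Studentized by an independent weighted Wishart matrix having at least $\nu$ effective degrees of freedom, where $\nu$ is an integer no smaller than the dimension. Then, at every confidence level, the exact confidence ellipsoid has expected volume at most that of Hotelling's ellipsoid with $\nu$ degrees of freedom, and Hotelling's critical value is conservative. We apply this in the Brownian limit for large batches. If the batch size is a fraction $1/K$ of the run, with $K$ an integer exceeding the dimension, equally spaced overlapping batches never enlarge the expected volume of the OB-I region, and full overlap does at least as well as roughly $3K/2$ disjoint batches. We also answer, for the limiting expected length of fully overlapping scalar intervals, the question of Jeon, Chu, Pasupathy and Shashaani of whether OB-I dominates OB-II. It does at all levels up to $99\%$ when batches are at most one fifth of the run. For every batch fraction, however, OB-II is shorter at all sufficiently high levels.
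\end{abstract}

\noindent\textbf{Keywords:} output analysis, overlapping batches, confidence regions, Satterthwaite approximation

\section{INTRODUCTION}

A simulationist who reports a confidence region from one long run has several valid constructions to choose from. Batches can be disjoint or overlapping, and the region can be centered at the full-sample estimate or at the average of the batch estimates. Once calibrated, all of these have the same limiting coverage. The natural question is which one is smallest.

For overlap, the accepted answer goes back to Meketon and Schmeiser~\cite{MS}. When the run contains many batch lengths, full overlap multiplies the variance of the variance estimator by about $2/3$, and so is said to provide $50\%$ more degrees of freedom. This does not by itself give a smaller region. Making an unbiased variance estimator less variable lowers the critical value, but it also raises the expected square root of the estimator, and the expected length is proportional to the product of the two. This paper compares such products exactly, without requiring the number of batches to be large.

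\subsection{Batching Confidence Regions}

We adopt the setting of Jeon, Chu, Pasupathy and Shashaani~\cite{JCPS}. An estimator $\theta_n$ of $\theta\in\mathbb{R}^d$ is computed from output $(Y_1,\ldots,Y_n)$. The same estimator is computed on $b_n$ equally spaced batches of $m_n$ consecutive observations, the first starting at $Y_1$ and the last ending at $Y_n$. Call the results $\theta_{i,n}$ and their average $\bar\theta_n$, and put
\[
\Sigma_{\I,n}=\frac{m_n}{b_n}\sum_{i=1}^{b_n}(\theta_{i,n}-\theta_n)(\theta_{i,n}-\theta_n)\T,\qquad
\mathcal C_{\I,n}=\big\{x: n(x-\theta_n)\T\Sigma_{\I,n}^{-1}(x-\theta_n)\le t_\I^2\big\}.
\]
This is the \emph{OB-I region}. The \emph{OB-II region} has $\bar\theta_n$ in place of $\theta_n$ throughout, and its own critical value $t_\II$. Both critical values are chosen to give limiting coverage $1-\alpha$. We study the large-batch regime $m_n/n\to\beta\in(0,1)$, which is the one recommended in~\cite{JCPS} for confidence regions. That paper explores the effect of overlap numerically and lists a proof of the dominance of OB-I over OB-II as open.

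\subsection{Related Work}

The limit laws of the two statistics are due to Su, Pasupathy, Yeh and Glynn~\cite{SPYG}; see~\cite{JCPS} for vector parameters. Expected lengths are explicit when the variance estimator has a chi-squared limit~\cite{Sch,GS}, and Glynn and Iglehart~\cite{GI} bound the expected length of standardized time series intervals from below by that of the known-variance interval. Overlapping estimators do not have chi-squared limits. They are usually assessed through their first two moments~\cite{MS,Dam,Alex}, in the spirit of Satterthwaite~\cite{Sat}. For the related kernel estimators of econometrics, $F$ approximations~\cite{Sun} and power comparisons~\cite{LLS} are justified by expansions in which the degrees of freedom tend to infinity.

The closest exact inequalities that we know concern critical values. H\'ajek~\cite{Haj} bounds generalized Student distributions using the \emph{largest} weight in the denominator, and Qiu and Zhang~\cite{QZ} give multivariate bounds by majorization. A condition on the largest weight is more restrictive than ours, and a bound on the critical value alone does not bound the expected volume. He and Lam compare higher-order coverage errors for disjoint batches~\cite{HL1} and identify optimal intervals when the \emph{number} of batch estimates is fixed~\cite{HL2}. We fix the batch \emph{size}, which is the quantity constrained by serial dependence.

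\subsection{Summary of Insight and Contribution}

\begin{enumerate}
\item (degrees of freedom) An independent weighted Wishart matrix with at least $\nu$ effective degrees of freedom, for an integer $\nu\ge d$, yields a region with expected volume at most Hotelling's with $\nu$ degrees of freedom. This holds in every dimension and at every level (Theorem~\ref{thm:main}).
\item (critical values) Under the same conditions, the multivariate Satterthwaite approximation with degrees of freedom rounded down is conservative. For $d=1$, neither result needs rounding.
\item (overlap) For $\beta=1/K$ with an integer $K>d$, overlap never increases the limiting expected volume of OB-I, and full overlap strictly decreases it (Theorem~\ref{thm:overlap}).
\item (centering) For $d=1$ and full overlap, OB-I has smaller limiting expected length than OB-II if $\beta\le1/5$ and $\alpha\ge0.01$. For every $\beta$, OB-II has the smaller one when $\alpha$ is small enough (Theorem~\ref{thm:center}).
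\end{enumerate}

\section{MATHEMATICAL PRELIMINARIES}

\subsection{Notation}
(i) $Z,\zeta_1,\zeta_2,\ldots$ are independent standard Gaussian vectors in $\mathbb{R}^d$. (ii) $\kappa_d$ is the volume of the Euclidean unit ball. (iii) $x_+=\max(x,0)$. (iv) \emph{Weights} are finite or summable sequences $\lambda=(\lambda_i)$ of nonnegative numbers, not all zero.

\subsection{Definitions}

\begin{definition}[Weighted Wishart Matrix]
For weights $\lambda$, let
\[
S_\lambda=\sum_i\lambda_i\zeta_i\zeta_i\T,\qquad D(\lambda)=\E\sqrt{\det S_\lambda},\qquad
\nu(\lambda)=\frac{(\sum_i\lambda_i)^2}{\sum_i\lambda_i^2}.
\]
We call $\nu(\lambda)$ the \emph{effective degrees of freedom}. At least $\nu(\lambda)$ weights are positive, so $S_\lambda$ is almost surely invertible when $\nu(\lambda)\ge d$.
\end{definition}

\begin{definition}[Expected Volume]
Let $t_\alpha(\lambda)$ be the $(1-\alpha)$-quantile of $\|S_\lambda^{-1/2}Z\|$. The ellipsoid $\{x:x\T S_\lambda^{-1}x\le t_\alpha(\lambda)^2\}$ has expected volume
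\[
V_\alpha(\lambda)=\kappa_d\,t_\alpha(\lambda)^d\,D(\lambda),
\]
which is unchanged when $\lambda$ is rescaled. For $\nu$ equal weights this is Hotelling's value
\begin{equation}\label{eq:H}
H_\alpha(\nu)=\kappa_d\left(\frac{2d\,F_{d,\nu-d+1;1-\alpha}}{\nu-d+1}\right)^{d/2}
\frac{\Gamma((\nu+1)/2)}{\Gamma((\nu-d+1)/2)},
\end{equation}
where $F_{d,\nu-d+1;1-\alpha}$ is a quantile of the $F$ distribution. For $d=1$ we use~\eqref{eq:H} for all real $\nu>0$; it then corresponds to a $\chi^2_\nu$ denominator.
\end{definition}

\begin{definition}[Tilting]
For $u\ge0$ put
\[
\ell(u)=\E e^{-u(S_\lambda)_{11}/2}=\prod_i(1+\lambda_iu)^{-1/2},\qquad
\sigma(u)=-2\frac{\ell'(u)}{\ell(u)}=\sum_i\frac{\lambda_i}{1+\lambda_iu}.
\]
We write $\E_u$ for expectation under the density $e^{-u(S_\lambda)_{11}/2}/\ell(u)$. Under $\E_u$ the coordinates of the $\zeta_i$ remain independent centered Gaussians. The first coordinate of $\zeta_i$ has variance $1/(1+\lambda_iu)$, and the others have variance one.
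\end{definition}

\subsection{Assumptions}

Let $W$ be a standard $d$-dimensional Wiener process. Put $Z=W(1)$ and $X(s)=(W(s+\beta)-W(s))/\beta$ for $s\in[0,1-\beta]$. Let $\theta_n(s)$ be the estimate from the batch of size $m_n$ that starts at observation $1+\lfloor s(n-m_n)/(1-\beta)\rfloor$.

\begin{assumption}[Brownian Limit]\label{ass}
As $n\to\infty$, $m_n/n\to\beta\in(0,1)$ and $b_n\to b\in\{2,3,\ldots,\infty\}$. For some positive definite $\Sigma$, the pair $\sqrt n\,(\theta_n-\theta,\ \theta_n(\cdot)-\theta)$ converges weakly, in the uniform norm, to $(\Sigma^{1/2}Z,\ \Sigma^{1/2}X(\cdot))$.
\end{assumption}

For a sample mean, the convergence follows from a functional central limit theorem. Assumption~\ref{ass} yields the limits in~\cite{SPYG,JCPS}, which we now describe.

Let $\av{\cdot}$ be the average over $b$ equally spaced points of $[0,1-\beta]$, endpoints included, or over the whole interval if $b=\infty$. Let $\avv{\cdot}$ be the corresponding double average. The process $R(s)=X(s)-Z$ is independent of $Z$, and
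\begin{equation}\label{eq:cov}
\beta\Cov(R(s),R(s'))=(\omega(s,s')-\beta)I_d,\qquad \omega(s,s')=(1-|s-s'|/\beta)_+ .
\end{equation}
Put
\[
N=\av{R},\qquad S_\I=\beta\av{RR\T},\qquad S_\II=\beta\av{(R-N)(R-N)\T}=S_\I-\beta NN\T .
\]
When these matrices are invertible, $t_\I$ and $t_\II$ are the $(1-\alpha)$-quantiles of $\|S_\I^{-1/2}Z\|$ and $\|S_\II^{-1/2}(Z+N)\|$. By continuous mapping, the volumes of the two regions, multiplied by $n^{d/2}(\det\Sigma)^{-1/2}$, converge weakly to random variables with means
\[
V_\I(\beta,b)=\kappa_d\,t_\I^d\,\E\sqrt{\det S_\I},\qquad V_\II(\beta,b)=\kappa_d\,t_\II^d\,\E\sqrt{\det S_\II}.
\]
We call these the \emph{limiting expected volumes}. Under uniform integrability they are also the limits of the scaled expected volumes.

By the Karhunen--Lo\`eve expansion, $S_\I=S_\lambda$, where the weights are the eigenvalues of the kernel $\omega-\beta$. Hence
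\begin{equation}\label{eq:nuI}
V_\I(\beta,b)=V_\alpha(\lambda),\qquad \sum_i\lambda_i=1-\beta,\qquad
\nu_\I(\beta,b):=\nu(\lambda)=\frac{(1-\beta)^2}{\avv{(\omega-\beta)^2}}.
\end{equation}

\subsection{Useful Results}

\begin{theorem}[Craig's Formula~\cite{Cra}]\label{thm:craig}
For $x>0$, let $\mu_x(dw)=\pi^{-1}w^{-1}(w/x-1)^{-1/2}\,dw$ on $(x,\infty)$. If $Z$ is standard normal and $Q\ge0$ is independent of $Z$, then $\PP(Z^2>xQ)=\int\E e^{-wQ/2}\,\mu_x(dw)$.
\end{theorem}

\begin{theorem}[Exponential Representation, see~\cite{AD}]\label{thm:pick}
If $F$ is analytic in the upper half-plane and $0\le\operatorname{Im}F\le\pi$ there, then for a real constant $c$,
\[
F(z)=c+\int_{\mathbb{R}}\Big(\frac1{x-z}-\frac{x}{1+x^2}\Big)\phi(x)\,dx,
\]
where $\phi(x)=\pi^{-1}\lim_{y\downarrow0}\operatorname{Im}F(x+iy)\in[0,1]$ for almost every $x$.
\end{theorem}

\section{EFFECTIVE DEGREES OF FREEDOM BOUND THE VOLUME}

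The main result is an exact inequality for Gaussian vectors. It involves no limit and is not specific to batching.

\begin{theorem}[Degrees of Freedom]\label{thm:main}
Let $\lambda$ be weights, and let $\nu$ be an integer with $d\le\nu\le\nu(\lambda)$. Then, for every $\alpha\in(0,1)$,
\begin{equation}\label{eq:vol}
V_\alpha(\lambda)\le H_\alpha(\nu).
\end{equation}
If the weights are normalized so that $\sum_i\lambda_i=1$, then also
\begin{equation}\label{eq:crit}
t_\alpha(\lambda)^2\le\frac{\nu d}{\nu-d+1}\,F_{d,\nu-d+1;1-\alpha}.
\end{equation}
For $d=1$, both inequalities hold for every real $\nu\in(0,\nu(\lambda)]$.
\end{theorem}

Three observations precede the proof.
\begin{enumerate}
\item Both bounds are attained by $\nu$ equal weights. Thus, among weighted Wishart matrices with the mean and variance of a given nonsingular Wishart matrix, that matrix is the worst Studentizer at all levels simultaneously.
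\item The theorem applies to any covariance estimator with a weighted Wishart limit independent of the limit of the point estimator. This includes overlapping standardized time series estimators and nonnegative definite kernel estimators with bandwidth proportional to $n$. Only two moments of the limit are needed.
\item For $d=1$, inequality~\eqref{eq:crit} alone follows quickly from Craig's formula and Jensen's inequality. The substance lies in~\eqref{eq:vol}, and in~\eqref{eq:crit} for $d>1$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:main}}

We rescale the Wishart matrix so that the two Studentized vectors have the same density at the origin, which makes the two values of $D$ equal. We then show that the radial densities cross at most once. The first lemma supplies the comparison near the origin. The integral in its proof is of the kind used for intrinsic volumes of ellipsoids in~\cite{GSZ}.

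\begin{lemma}\label{lem:D}
Let $\lambda=(\lambda_1,\ldots,\lambda_p)$ be positive weights with sum one and $p\ge d$.
\begin{enumerate}
\item[(i)] $\E\big[(S_\lambda)_{11}\sqrt{\det S_\lambda}\,\big]\le\big(1+\sum_i\lambda_i^2\big)D(\lambda)$.
\item[(ii)] If $\nu$ is an integer with $d\le\nu\le\nu(\lambda)$, then $D(\lambda)\ge D(1/\nu,\ldots,1/\nu)$, with $\nu$ entries on the right.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $D$ is symmetric, homogeneous of degree $d/2$, continuous on the closed orthant, and smooth in its interior. We first derive two monotonicity properties for positive weights and $p\ge3$. They extend by continuity to zero weights, and hence to $p<3$.

For $I\subset\{1,\ldots,p\}$ write $\lambda_I=\prod_{i\in I}\lambda_i$, and let $\zeta_I$ be the matrix with columns $\zeta_i$, $i\in I$. We have
\[
\det S_\lambda=\sum_{|I|=d}\lambda_I(\det\zeta_I)^2,\qquad
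(\det S_\lambda)^{-1/2}=(2\pi)^{-d/2}\int_{\mathbb{R}^d}e^{-s\T S_\lambda s/2}\,ds.
\]
Put $w_j=1/(1+\lambda_ju)$. Expanding the determinant gives $\E_u(\det\zeta_I)^2=(d-1)!\sum_{j\in I}w_j$. Since $\partial_iD=\frac12\E[(\det S_\lambda)^{-1/2}\,\partial_i\det S_\lambda]$, rotation invariance and the substitution $u=\|s\|^2$ give
\begin{equation}\label{eq:grad}
\partial_iD=c_d\int_0^\infty u^{d/2-1}\ell(u)\,G_i(u)\,du,\qquad
G_i=\sum_{|I|=d,\ i\in I}\lambda_{I\setminus\{i\}}\sum_{j\in I}w_j,
\end{equation}
with $c_d>0$.

Fix three indices, say $1,2,3$, and let $e_1,e_2,e_3$ be the elementary symmetric functions of their weights. For $i\le3$, group the terms of $G_i$ by $J=I\setminus\{1,2,3\}$, and put $c=\sum_{j\in J}w_j$. According as $|J|=d-1$, $d-2$ or $d-3$, the group contributes $\lambda_J$ times the value at $x=\lambda_i$ of
\[
c+\frac1{1+xu},\qquad
c(e_1-x)+\frac{e_1-2x}{1+xu}+\sum_{j\le3}\lambda_jw_j,\qquad\text{or}\qquad
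\frac{e_3}{x}\Big(c+\sum_{j\le3}w_j\Big).
\]
None of these functions depends on $i$, and each is decreasing and convex in $x>0$. So the three points $(\lambda_i,\partial_iD)$ have nonpositive first divided differences and a nonnegative second divided difference. This has two consequences.

\begin{enumerate}
\item[(P1)] $(\partial_iD-\partial_jD)(\lambda_i-\lambda_j)\le0$, so $D$ is Schur-concave.
\item[(P2)] If three weights vary with $e_1$ and $e_2$ fixed, then $D$ is nondecreasing in $e_3$.
\end{enumerate}
For (P2), note that the weights are the roots of $x^3-e_1x^2+e_2x-e_3$. While they are distinct, $d\lambda_i/de_3=1/\prod_{j\le3,\,j\ne i}(\lambda_i-\lambda_j)$, so $dD/de_3$ is the second divided difference.

(i) Differentiating the density of $\sqrt{\lambda_i}\,\zeta_i$ gives $2\lambda_i\partial_iD=\E[(\|\zeta_i\|^2-d)\sqrt{\det S_\lambda}\,]$. By symmetry, $(S_\lambda)_{11}$ can be replaced in (i) by $d^{-1}\operatorname{tr}S_\lambda$. The left side of (i) therefore equals $D+\frac2d\sum_i\lambda_i^2\partial_iD$. By (P1), Chebyshev's sum inequality for the probabilities $\lambda_i$, and Euler's identity,
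\[
\sum_i\lambda_i^2\partial_iD\le\Big(\sum_i\lambda_i^2\Big)\Big(\sum_i\lambda_i\partial_iD\Big)=\frac d2\,D\sum_i\lambda_i^2 .
\]

(ii) Among the minimizers of $D$ on the compact set $\{\lambda\in[0,1]^p:\sum\lambda_i=1,\ \sum\lambda_i^2\le1/\nu\}$, choose one with the least $\sum\lambda_i^3$. Suppose it has three positive entries of which the largest two differ. Their product $e_3$ can then be lowered with $e_1,e_2$ fixed. This preserves the constraints, does not raise $D$ by (P2), and lowers $\sum\lambda_i^3$, a contradiction.

So all positive entries, except possibly the smallest, are equal. There are at least $\nu$ positive entries. If there are exactly $\nu$, the constraints force each to be $1/\nu$. If there are more, the largest occurs at least $\nu$ times and is at most $1/\nu$. In either case the minimizer is majorized by $(1/\nu,\ldots,1/\nu,0,\ldots,0)$, and (P1) completes the proof.
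\end{proof}

Given $S_\lambda$, the vector $T=S_\lambda^{-1/2}Z$ is Gaussian with covariance $S_\lambda^{-1}$. By rotation invariance, its unconditional density at $t$ is $(2\pi)^{-d/2}M(\|t\|^2)$, where
\[
M(u)=\E\big[e^{-u(S_\lambda)_{11}/2}\sqrt{\det S_\lambda}\,\big],\qquad M(0)=D(\lambda).
\]
The next lemma shows that, whatever the dimension, the determinant adds at most one to the counting function of the reciprocal weights.

\begin{lemma}\label{lem:rep}
Let $\lambda_1,\ldots,\lambda_p$ be positive, with $p\ge d$. Put $r_i=1/\lambda_i$, $r_*=\min_ir_i$ and $A(r)=\#\{i:r_i\le r\}$. There is a measurable $\varphi:(0,\infty)\to[0,1]$, vanishing on $(0,r_*)$, such that
\[
-2\frac{M'(u)}{M(u)}=\int_0^\infty\frac{A(r)+\varphi(r)}{(r+u)^2}\,dr,\qquad u\ge0 .
\]
\end{lemma}

\begin{proof}
Write $M=\ell h$ with $h(u)=\E_u\sqrt{\det S_\lambda}$. The factor $\ell$ contributes $\sum_i(r_i+u)^{-1}=\int A(r)(r+u)^{-2}dr$.

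The matrix $S_\lambda$ is the Gram matrix of the vectors $y_j=(\sqrt{\lambda_i}\,\zeta_{ij})_{i\le p}\in\mathbb{R}^p$, $j=1,\ldots,d$. Hence $\sqrt{\det S_\lambda}=B\|Py_1\|$, where $B^2$ is the Gram determinant of $y_2,\ldots,y_d$ and $P$ projects onto their orthogonal complement. (For $d=1$, take $B=1$ and $P=I_p$.) Under $\E_u$, the law of $(B,P)$ does not depend on $u$, and $y_1$ is an independent Gaussian vector with covariance $\Lambda_u=\operatorname{diag}((r_i+u)^{-1})$.

The matrices $\Lambda_u^{1/2}P\Lambda_u^{1/2}$ and $P\Lambda_uP$ have the same eigenvalues. So, for an independent standard Gaussian $\eta\in\mathbb{R}^p$,
\[
h(u)=\E\Bigg[B\,\bigg(\sum_{i=1}^p\frac{(P\eta)_i^2}{r_i+u}\bigg)^{1/2}\Bigg].
\]
With the principal square root, this formula extends $h$ analytically to $\mathbb{C}\setminus(-\infty,-r_*]$, and $h>0$ on $(-r_*,\infty)$. If $\operatorname{Im}u>0$, the sum lies in the open lower half-plane and its square root lies in the open fourth quadrant. That quadrant is a convex cone, so it contains $h(u)$. Theorem~\ref{thm:pick} therefore applies to $F=-2\log h$, with $\phi=0$ on $(-r_*,\infty)$. Differentiate the representation and set $\varphi(r)=\phi(-r)$.
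\end{proof}

Although $A+\varphi$ need not be monotone, it crosses each \emph{integer} level at most once. A level-crossing condition of this kind is the basis of Kwa\'snicki's theory of bell-shaped functions~\cite{Kwa}. It is the reason for taking $\nu$ to be an integer.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Normalize $\sum\lambda_i=1$, so that $\sum\lambda_i^2\le1/\nu$.

\emph{Step 1: reduction to finitely many weights.} Keep the first $p$ weights, and replace the rest by finitely many equal weights with the same sum and no larger sum of squares. As $p\to\infty$, the resulting matrices converge to $S_\lambda$ in every $L^q$, $q<\infty$. Hence $D$ converges. So does $t_\alpha$, because $T$ has a positive density. We may thus assume that there are finitely many weights, all positive.

\emph{Step 2: the reference law.} Let $\nu$ be an integer. Choose $g>0$ so that $\nu$ weights equal to $g$ have the same value of $D$ as $\lambda$ has, and mark their quantities with a subscript $0$. Lemma~\ref{lem:D}(ii) gives $g\ge1/\nu$, and
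\[
M_0(u)=D(\lambda)(1+gu)^{-(\nu+1)/2}.
\]
It suffices to prove that
\begin{equation}\label{eq:dom}
\PP(\|T\|\le t)\ge\PP(\|T_0\|\le t)\qquad\text{for all }t>0 .
\end{equation}
Indeed, \eqref{eq:dom} orders the critical values. This gives~\eqref{eq:vol} because the values of $D$ agree, and~\eqref{eq:crit} because $g\ge1/\nu$.

\emph{Step 3: a single crossing.} Let $\Delta=-2(\log(M/M_0))'$. By Lemma~\ref{lem:D}(i),
\[
\Delta(0)\le1+1/\nu-(\nu+1)g\le0 .
\]
By Lemma~\ref{lem:rep}, with $a=1/g$,
\[
\Delta(u)=\int_0^\infty\frac{k(r)}{(r+u)^2}\,dr,\qquad k=A+\varphi-(\nu+1)\mathbf 1_{[a,\infty)} .
\]
Let $a'=\max(a,\inf\{r:A(r)\ge\nu+1\})\in[a,\infty]$. Then $k\le0$ on $(a,a')$, where $A\le\nu$, and $k\ge0$ outside $[a,a']$. If $a=a'$, then $\Delta(0)\le0$ forces $\Delta\equiv0$, and~\eqref{eq:dom} is an equality.

Suppose $a<a'$, and fix $0<u_1<u_2$. In the variable $s=1/(r+u_1)$, the functions
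\[
\frac{(r+u_1)^2}{r^2}=(1-u_1s)^{-2}\qquad\text{and}\qquad\frac{(r+u_1)^2}{(r+u_2)^2}=(1+(u_2-u_1)s)^{-2}
\]
are convex. The first is strictly increasing and the second strictly decreasing. Hence some combination of them with coefficients $c_0,c_2>0$ takes the same value $c_1>0$ at $r=a$ and at $r=a'$. By convexity,
\[
\frac{c_0}{r^2}-\frac{c_1}{(r+u_1)^2}+\frac{c_2}{(r+u_2)^2}
\]
is nonpositive on $(a,a')$ and nonnegative elsewhere. Integrating against $k$ gives
\[
c_2\Delta(u_2)\ge c_1\Delta(u_1)-c_0\Delta(0)\ge c_1\Delta(u_1).
\]
So once $\Delta$ is positive, it stays positive. The function $\log(M/M_0)$ therefore starts at zero, is nondecreasing up to some point, and decreases afterwards. Thus $M-M_0$ changes sign at most once, from positive to negative. Both densities integrate to one, and~\eqref{eq:dom} follows.

Since $M$ and $M_0$ are analytic, \eqref{eq:dom} is strict for finitely many weights unless $M\equiv M_0$. Taking $\nu+1$ equal weights, we record that
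\begin{equation}\label{eq:strict}
H_\alpha(\nu+1)<H_\alpha(\nu)\qquad\text{for integers }\nu\ge d.
\end{equation}

\emph{Step 4: real $\nu$ when $d=1$.} Jensen's inequality gives $\sigma(u)\ge1/(1+u/\nu)$, and so $\ell(u)\le(1+u/\nu)^{-\nu/2}$. For $Q\ge0$, $\E\sqrt Q$ is a fixed positive multiple of $\int_0^\infty(1-\E e^{-uQ/2})u^{-3/2}du$. Hence the $g$ for which $S_0=g\chi^2_\nu$ has $\E\sqrt{S_0}=D(\lambda)$ again satisfies $g\ge1/\nu$, and it again suffices to prove~\eqref{eq:dom}.

By the Cauchy--Schwarz inequality, $1/\sigma$ is concave. The function $1/\sigma_0(u)=(1+gu)/(g\nu)$ is affine, and $1/\sigma_0(0)\le1=1/\sigma(0)$. So $\log(\ell/\ell_0)$ first increases and then decreases, and there is $u_0\in[0,\infty]$ with $\ell\ge\ell_0$ before $u_0$ and $\ell\le\ell_0$ after it. For $t^2\ge u_0$, Theorem~\ref{thm:craig} gives~\eqref{eq:dom}.

For the remaining $t$, apply Lemma~\ref{lem:D}(i) to the tilted weights $\lambda_i/(1+\lambda_iu)$, rescaled to have sum one. This gives $-2M'/M\le\sigma-\sigma'/\sigma$. Integrating, we find for $u<u_0$ that
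\[
M(u)\ge D(\lambda)\,\ell(u)\sqrt{\sigma(u)}\ge D(\lambda)\,\ell_0(u)(1+gu)^{-1/2}=M_0(u).
\]
This gives~\eqref{eq:dom} for $t^2<u_0$.
\end{proof}

\section{THE EFFECT OF OVERLAP}

When $\beta=1/K$ and $b=K$, the batches are disjoint. Then $S_\I$ has $K-1$ equal weights, and $V_\I(1/K,K)=H_\alpha(K-1)$. Taking $b>K$ introduces overlap without changing the batch size.

\begin{theorem}[Overlap]\label{thm:overlap}
Suppose Assumption~\ref{ass} holds with $\beta=1/K$ for an integer $K\ge d+1$, and let $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] $V_\I(1/K,b)\le V_\I(1/K,K)$ for every $b\in\{K,K+1,\ldots,\infty\}$.
\item[(b)] With $K'=\max\{K+1,\lfloor3K/2\rfloor-1\}$,
\[
V_\I(1/K,\infty)\le V_\I(1/K',K')<V_\I(1/K,K).
\]
\end{enumerate}
\end{theorem}

Part (b) turns the $50\%$ rule of~\cite{MS} into a guarantee about regions: fully overlapping batches of size $n/K$ do at least as well as disjoint batches of size about $2n/(3K)$.

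For a particular $K$ one can do slightly better by using~\eqref{eq:nufull} below. The experiments of~\cite{JCPS} take $\beta=0.2$, where $\nu_\I(0.2,\infty)=1536/251>6$. Full overlap is then at least as good as seven disjoint batches. At the $95\%$ level, its limiting expected volume relative to five disjoint batches is at most $H_{0.05}(6)/H_{0.05}(4)$. This ratio is approximately $0.90$, $0.61$ and $0.18$ for $d=1,2,3$.

\begin{proof}[Proof of Theorem~\ref{thm:overlap}]
(b) Put $\gamma=\beta/(1-\beta)$. For $b=\infty$ and any $\beta\le1/2$,
\begin{equation}\label{eq:omega}
\avv{\omega^j}=2\gamma^2\int_0^1(\gamma^{-1}-y)(1-y)^j\,dy,\qquad\text{so}\qquad
\avv{\omega}=\gamma-\frac{\gamma^2}3,\quad\avv{\omega^2}=\frac{2\gamma}3-\frac{\gamma^2}6 .
\end{equation}
Substitution in~\eqref{eq:nuI} gives a form of the known variance formula for overlapping batch means~\cite{Dam}:
\begin{equation}\label{eq:nufull}
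\frac1{\nu_\I(\beta,\infty)}=\frac{2\gamma}3+\frac{\gamma^2}6-\gamma^3+\frac{\gamma^4}2 .
\end{equation}
The right side is at most $\frac23\gamma(1+\gamma/4)$. With $\gamma=1/(K-1)$, this yields $\nu_\I\ge\frac32K-\frac{15}8$, which is at least $K$ for $K\ge4$. For $K=2$ and $K=3$, formula~\eqref{eq:nufull} gives $\nu_\I=3$ and $\nu_\I=32/9$. So $\nu_\I\ge K'-1$ in all cases. Apply Theorem~\ref{thm:main} and~\eqref{eq:strict}.

(a) It remains to show that $\nu_\I(1/K,b)\ge K-1$ for finite $b\ge K$. This is trivial for $K=2$, so let $K\ge3$. The spacing of the batches, in units of the batch size, is $\delta=(K-1)/(b-1)\le1$. We claim that
\[
\sum_{j\in\mathbb{Z}}(1-|j|\delta)_+^2\le\frac13+\frac2{3\delta}.
\]
For $\delta\ge1/2$ the sum is $1+2(1-\delta)^2$, and the claim follows from $\delta(1-\delta)\le1/3$. For $\delta<1/2$, apply the trapezoidal rule to $f(y)=(1-y)_+^2$ on $[0,\infty)$. Its error is at most $\frac{\delta^2}8\int f''=\delta^2/4$, so the sum is at most $2/(3\delta)+\delta/2$. This proves the claim.

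Since $K\ge3$, we have $\frac13+\frac2{3\delta}\le\frac1K+\frac{K-1}{K\delta}=b/K$. Hence $\avv{\omega^2}\le\beta$. Also $\avv\omega\ge\beta$, because $\omega-\beta$ is a covariance kernel. Therefore $\avv{(\omega-\beta)^2}\le\beta-\beta^2$, and~\eqref{eq:nuI} gives $\nu_\I\ge(1-\beta)/\beta=K-1$.
\end{proof}

\section{OB-I VERSUS OB-II}

In this section $d=1$ and $b=\infty$, so $V_\I$ and $V_\II$ are limiting expected lengths. The error of the OB-II center has limit $Z+N$, which is more variable than $Z$. This favors OB-I. On the other hand, $S_\II\le S_\I$. Which effect prevails depends on the level.

\begin{theorem}[Centering]\label{thm:center}
Suppose Assumption~\ref{ass} holds with $d=1$ and $b=\infty$. Let $\tau_\alpha$ be the $(1-\alpha/2)$-quantile of Student's $t$ distribution with six degrees of freedom.
\begin{enumerate}
\item[(a)] If $\beta\le\min\{1/5,\ 0.8/\tau_\alpha\}$, then $V_\I<V_\II$. In particular, this holds whenever $\beta\le1/5$ and $\alpha\ge0.01$.
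\item[(b)] For every $\beta\in(0,1)$ there is $\alpha_\beta>0$ such that $V_\II<V_\I$ for all $\alpha<\alpha_\beta$.
\end{enumerate}
\end{theorem}

Part (a) covers the setting $\beta=0.2$, $\alpha=0.05$ of~\cite{JCPS}, and it covers any fixed level once $\beta$ is small. Part (b) shows that no choice of batch fraction makes OB-I dominant at all levels. We do not estimate $\alpha_\beta$, beyond the restriction implied by (a).

\subsection{Proof of Theorem~\ref{thm:center}}

Write $Q=S_\II$. The Karhunen--Lo\`eve expansion of $R-N$ gives $Q=\sum_{i\ge1}\lambda_i\zeta_i^2$ with $\lambda_i>0$, and $N=\sum_{i\ge0}a_i\zeta_i$. Here $\zeta_0$ is a standard normal variable independent of $R-N$, and we set $\lambda_0=0$. From now on, $\ell$ and $\E_u$ refer to these weights. Put
\[
\psi(u)=\E_uN^2=\sum_{i\ge0}\frac{a_i^2}{1+\lambda_iu},\qquad v=\psi(0)=\Var N,\qquad
\rho=\bigg(\frac{\E\sqrt{S_\I}}{\E\sqrt Q}\bigg)^2 .
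\]
As before, $\gamma=\beta/(1-\beta)$. By~\eqref{eq:cov}, $\beta v=\avv\omega-\beta$ and $\E Q=1-\avv\omega$. So~\eqref{eq:omega} gives
\begin{equation}\label{eq:v}
v=\frac{\gamma(2-\gamma)}3,\qquad\E Q=1-\gamma+\frac{\gamma^2}3\qquad\text{for }\beta\le\tfrac12 .
\end{equation}
The map $u\mapsto w=u(1+\psi(u))$ is an increasing bijection of $[0,\infty)$. Denote its inverse by $u(w)$.

\begin{lemma}\label{lem:sign}
Let $x=\rho\,t_\I^2$. There is a function $J$ with $1\le J\le1+v$ such that $V_\II-V_\I$ has the sign of
\begin{equation}\label{eq:sign}
\int\bigg[J(w)\,\ell(u(w))-\frac{\ell(w/\rho)}{\sqrt{1+\beta(w/\rho)\psi(w/\rho)}}\bigg]\mu_x(dw).
\end{equation}
\end{lemma}

\begin{proof}
The difference $V_\II-V_\I$ has the sign of $t_\II^2-x$, and hence that of $\PP((Z+N)^2>xQ)-\alpha$. Since $S_\I=Q+\beta N^2$, we have $\E e^{-uS_\I/2}=\ell(u)(1+\beta u\psi(u))^{-1/2}$. By Theorem~\ref{thm:craig}, the second term in~\eqref{eq:sign} integrates to $\PP(Z^2>t_\I^2S_\I)=\alpha$.

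The quadratic form $(Z+N)^2-xQ$ in $(Z,\zeta_0,\zeta_1,\ldots)$ is given by a trace-class operator $L$ with exactly one positive eigenvalue $\xi_0$. Denote its other eigenvalues by $-\xi_j\le0$. After diagonalization, Theorem~\ref{thm:craig} gives
\[
\PP((Z+N)^2>xQ)=\frac1\pi\int_{1/\xi_0}^\infty\Big[(s\xi_0-1)\prod_{j\ge1}(1+s\xi_j)\Big]^{-1/2}\frac{ds}s .
\]
The bracket is $-\det(I-sL)$, and the integral runs over the set where it is positive. With $u=sx$, the determinant formula for a rank-one perturbation gives
\[
-\det(I-sL)=\ell(u)^{-2}\big(s(1+\psi(u))-1\big)=\ell(u)^{-2}(w/x-1).
\]
Changing variables to $w$ produces the first term in~\eqref{eq:sign}, with
\[
J=\frac{d\log u}{d\log w}=\frac{1+\psi(u)}{1+\sum_ia_i^2(1+\lambda_iu)^{-2}}\in[1,1+v].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:center}(a)]
Here $\gamma\le1/4$. Put $q=\E Q-\gamma$. By~\eqref{eq:v}, $v\le7/48$ and $q\ge25/48$.

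\emph{Step 1: a moment bound.} We have $Q\le\beta\av{X^2}$, and $\int_0^{1-\beta}(\int_s^{s+\beta}f)^2ds\le\beta^2\int_0^1f^2$ for $f\in L^2[0,1]$. Hence $\lambda_i\le\gamma$ for all $i$.

Consider any weighted chi-squared variable $Q'$ with weights at most $\gamma'$ and mean $m'>\gamma'$. By concavity of the logarithm, its Laplace transform is at most that of $\gamma'\chi^2_{m'/\gamma'}$. So its moment of order $-1/2$ is no larger than that of the latter variable, and its moment of order $1/2$ is no smaller. This gives $\E Q'^{-1/2}/\E Q'^{1/2}\le1/(m'-\gamma')$. Under $\E_u$, the weights of $Q$ are at most $\gamma/(1+\gamma u)$ and its mean is at least $\E Q/(1+\gamma u)$. Therefore
\begin{equation}\label{eq:inv}
\frac{\E_uQ^{-1/2}}{\E_uQ^{1/2}}\le\frac{1+\gamma u}q .
\end{equation}
Next, $Q^{-1/2}$ is a positive mixture of the functions $e^{-uQ/2}$, and $\psi\le v$. So $\E[N^2Q^{-1/2}]\le v\,\E Q^{-1/2}$. Using $\sqrt{S_\I}\le\sqrt Q+\beta N^2/(2\sqrt Q)$ and~\eqref{eq:inv}, we obtain $\sqrt\rho\le1+\beta v/(2q)$. Thus
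\begin{equation}\label{eq:rho}
1-1/\rho\le\beta v/q,\qquad\rho\le1.06 .
\end{equation}

\emph{Step 2: a lower bound on $\psi$.} Let $\bar\lambda=\sum_ia_i^2\lambda_i/v$. Jensen's inequality gives $\psi(u)\ge v/(1+\bar\lambda u)$. To compute $\bar\lambda$, note that $\av{\omega(s,\cdot)}=\gamma(1-e(s))$, where
\[
e(s)=\tfrac12(1-s/\beta)_+^2+\tfrac12\big(1-(1-\beta-s)/\beta\big)_+^2 .
\]
The two terms have disjoint supports, so $\av e=\gamma/3$ and $\av{e^2}=\gamma/10$. By~\eqref{eq:cov},
\[
\sum_ia_i^2\lambda_i=\beta\av{\Cov(N,R(\cdot)-N)^2}=\frac{\gamma^2}\beta\Big(\frac\gamma{10}-\frac{\gamma^2}9\Big).
\]
Hence
\[
\bar\lambda=\frac{3\gamma(1+\gamma)}{2-\gamma}\Big(\frac1{10}-\frac\gamma9\Big)\le\frac\gamma6\le\frac\beta{4.8}.
\]

\emph{Step 3: the comparison.} Since $J\ge1$ and $\ell$ is convex, the integrand in~\eqref{eq:sign} is at least
\[
\ell(u(w))-\ell(w/\rho)\ge w\,|\ell'(w/\rho)|\Big(\frac1\rho-\frac1{1+\psi(u(w))}\Big)
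\ge w\,|\ell'(w/\rho)|\Big(\frac v{1+v+\bar\lambda w}-\frac{\beta v}q\Big).
\]
The last step uses $u(w)\le w$, Step 2 and~\eqref{eq:rho}. The final parenthesis is convex in $w$. By Jensen's inequality, it suffices to prove
\begin{equation}\label{eq:goal}
\beta(1+v+\bar\lambda\bar w)<q,
\end{equation}
where $\bar w$ is the mean of the probability measure proportional to $w|\ell'(w/\rho)|\mu_x(dw)$. This measure has density proportional to $(w-x)^{-1/2}\E[Qe^{-wQ/(2\rho)}]$ on $(x,\infty)$. Integrating in $w$ first and using~\eqref{eq:inv},
\[
\bar w=x+\rho\,\frac{\E_{t_\I^2}Q^{-1/2}}{\E_{t_\I^2}Q^{1/2}}\le\rho\Big(t_\I^2+\frac{1+\gamma t_\I^2}q\Big)\le1.06\,(1.48\,t_\I^2+1.92).
\]
The right side of~\eqref{eq:nufull} increases on $[0,1/4]$, so $\nu_\I>6$. Theorem~\ref{thm:main} then gives $t_\I^2\le\tau_\alpha^2/(1-\beta)$, and so $\beta^2t_\I^2\le0.8$. It follows that $\beta^2\bar w\le1.34$. The left side of~\eqref{eq:goal} is thus at most $11/48+1.34/4.8<0.51<q$. The last assertion of (a) follows from $\tau_{0.01}<3.71$.
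\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:center}(b)]
\emph{Step 1: $\rho>1+\psi(\infty)$.} Write $1/\beta=k+f$, with $k\ge1$ an integer and $0\le f<1$. Consider
\[
U=\sum_{j=0}^{k-1}\frac{k-j}{k(k+1)}\big(X(j\beta)+X(1-\beta-j\beta)\big).
\]
The coefficients sum to one, so $U-Z$ equals $N$ plus a linear functional of $R-N$. Hence $\psi(\infty)=a_0^2\le\Var(U-Z)=\Var U-1$. Moreover, $U$ is the Wiener integral of a function that equals $1/(\beta(k+1))$ on a set of length $(k+1)f\beta$, and $1/(\beta k)$ on the remaining length $k(1-f)\beta$. Therefore
\[
\psi(\infty)\le\frac1\beta\Big(\frac f{k+1}+\frac{1-f}k\Big)-1=\frac{f(1-f)}{k(k+1)} .
\]
For a lower bound on $\rho$, use $\sqrt Q\le\sqrt{S_\I}-\beta N^2/(2\sqrt{S_\I})$. Gaussian fourth moments give $\E[N^2S_\I]\le3v\,\E S_\I=3v(1-\beta)$. Jensen's inequality under the density $N^2/v$ then gives $\E[N^2S_\I^{-1/2}]\ge v/\sqrt{3(1-\beta)}$. Since $\E\sqrt{S_\I}\le\sqrt{1-\beta}$, we obtain $\rho^{-1/2}\le1-\gamma v/(2\sqrt3)$, and so
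\[
\rho-1\ge\gamma v/\sqrt3 .
\]
If $\beta\le1/2$, then $k\ge2$, and~\eqref{eq:v} gives $\gamma v=\beta^2(1+\gamma)^2(2-\gamma)/3\ge2\beta^2/3$. Thus
\[
\psi(\infty)\le\frac{(k+1)\beta^2}{4k}\le\frac38\beta^2<\frac2{3\sqrt3}\beta^2\le\rho-1 .
\]
If $\beta>1/2$, then $k=1$, $f=1/\gamma$ and $\avv\omega=1-f/3$. So $\gamma v=(2-f)/3\ge1/3$, and $\psi(\infty)\le1/8<1/(3\sqrt3)\le\rho-1$.

\emph{Step 2: the tails.} On $[0,\delta]$, with $\delta=\min(\beta,1-\beta)$, the process $X(s)-X(0)$ is a multiple of a Wiener process. Also $Q\ge\gamma\min_a\int_0^\delta(X(s)-a)^2ds$. The weights of this last form are proportional to $i^{-2}$. By the min--max principle, the number of $i$ with $\lambda_iu\ge1$ is therefore at least a constant times $\sqrt u$ for large $u$.

For $c>1$, each such $i$ contributes a factor of at most $\sqrt{2/(1+c)}$ to $\ell(cu)/\ell(u)$, and all other factors are at most one. So $\ell(cu)/\ell(u)$ tends to zero faster than any power of $u$.

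By Step 1, there is $c>1$ with $u(w)\ge cw/\rho$ for all large $w$. The ratio of the first term of the integrand in~\eqref{eq:sign} to the second is then at most
\[
(1+v)\sqrt{1+\beta vw/\rho}\ \frac{\ell(cw/\rho)}{\ell(w/\rho)}\longrightarrow0 .
\]
So the integrand, which does not depend on $\alpha$, is negative for all large $w$. As $\alpha\to0$ we have $x\to\infty$, and $\mu_x$ is carried by $(x,\infty)$. Lemma~\ref{lem:sign} gives $V_\II<V_\I$.
\end{proof}

\section{SUMMARY OF INSIGHT AND POSTSCRIPT}

\begin{enumerate}
\item[(a)] For an independent weighted Wishart Studentizer with at least $d$ effective degrees of freedom, two moments certify both a critical value and an expected volume. In particular, OB-I can then be used conservatively with an ordinary $F$ table, once $\Sigma_{\I,n}$ is divided by $1-\beta$.
\item[(b)] At batch size $n/K$, with an integer $K>d$, overlap cannot increase the limiting expected volume of OB-I at any level.
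\item[(c)] For fully overlapping scalar intervals, limiting expected length supports OB-I at customary levels when $\beta\le1/5$. It does not support a claim of dominance at all levels, for any $\beta$.
\item[(d)] Our batching results concern the Brownian limit. They do not compare coverage errors at finite $n$.
\item[(e)] Two questions remain open: whether Theorem~\ref{thm:main} holds for noninteger $\nu$ when $d>1$, and how OB-I and OB-II compare for vector parameters or under partial overlap.
\end{enumerate}

\end{document}
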